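\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\begin{document}

\begin{center}
{\Large\bf The Benjamin--Hayden Equilibria\\[3pt] by Error Detection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

{\bf
Benjamin and Hayden showed that in maximally entangled games with three or four players, unitary strategies can form a Nash equilibrium against all local quantum operations. We derive their equilibria for the four-player Minority Game (with one printed sign corrected) and the three-player Dilemma from a single short argument, borrowed from quantum error detection. At these equilibria, a player either has the top payoff already, or earns from any deviation exactly what she would earn from a lottery over four Pauli errors. The proof thus comes down to comparing four numbers in each game.}

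\bigskip

A player in a quantum game has a continuum of ways to cheat. She can rotate her qubit, couple it to an ancilla, or measure it and act on the result, and a proof of equilibrium must answer all of these. Quantum error correction meets the same continuum in the form of noise, and has a well-known remedy: if the four Pauli errors can be told apart, then it is enough to deal with those four \cite{qec}. Here we apply that remedy to the multi-player equilibria of Benjamin and Hayden \cite{BH}.

Their model, which extends that of Eisert {\it et al.} \cite{EWL}, is as follows. An {\em outcome} of an $N$-player game is a string $x\in\{0,1\}^N$, worth $\$_j(x)$ to player $j$. We write $\bar x$ for its bitwise complement, $I,X,Y,Z$ for the Pauli matrices, and $P_j$ for the matrix $P$ acting on qubit $j$. The players each hold one qubit of $J\ket{0\cdots0}$, where
\[
J=\tfrac{1}{\sqrt2}\left(I^{\otimes N}+iX^{\otimes N}\right).
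\]
Each applies a {\em strategy} from $S_{TCP}$, the set of all trace-preserving, completely positive maps on her qubit. Then $J^\dagger$ is applied, and the outcome is read in the computational basis. The expected payoff of player $j$ is therefore the mean value of
\[
W_j=\sum_x \$_j(x)\,J\proj{x}J^\dagger
\]
in the state that the players hand back. A {\em coherent equilibrium} is a profile of unitary strategies from which no player can gain by switching, alone, to any other member of $S_{TCP}$. It is {\em strict} for a player if every such switch makes her worse off.

The main result of Ref.~\cite{BH}, which we prove in full, has two parts.

\smallskip
\noindent{\bf (I)} {\em In the four-player Minority Game, a player scores 1 if her bit differs from all three others, and 0 otherwise. The profile $(a,a,a,a)$, where \cite{sign}
\[
a=e^{i\pi X/4}\,e^{-i\pi Z/16},
\]
is a coherent equilibrium. It pays each player $\frac14$, the largest possible equal share.}

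\smallskip
\noindent{\bf (II)} {\em In the three-player Dilemma of Fig.~\ref{fig}(a), the profile $(I,\frac{1}{\sqrt2}(X+Z),X)$ is a coherent equilibrium with payoffs $(5,9,5)$. It is strict for players A and C.}
\smallskip

Benjamin and Hayden treat the two games by different methods. For (I) they work out the final four-qubit state and then use no-signalling. For (II) they maximize a player's payoff over a general complex $2\times2$ Kraus operator, a calculation that is left to the reader and is to be repeated for the other players. Later work extended (I) to all even $N$ \cite{Chen}. Flitney and Hollenberg \cite{FH} traced the advantage to the parity of the outcome, an observation we shall use, and tested unitary deviations with an explicit trigonometric formula. Lee and Johnson \cite{LJ} wrote the payoffs of general strategies by expanding Kraus operators in a fixed basis. We start from that expansion too. What we add is that, in the Pauli basis and at these equilibria, the cross terms vanish wherever a bound is needed.

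Fix a unitary profile $(s_1,\dots,s_N)$ and a player $j$. Put $\ket\psi=(s_1\otimes\cdots\otimes s_N)J\ket{0\cdots0}$, and for $P\in\{I,X,Y,Z\}$ let
\[
v_P=\bra\psi P_jW_jP_j\ket\psi
\]
be her payoff when she follows her prescribed move by the `error' $P$.

\smallskip
\noindent{\bf Lottery rule.} {\em Suppose that the four states $P_j\ket\psi$ lie, one each, in four mutually orthogonal subspaces that are invariant under $W_j$. Then every strategy in $S_{TCP}$ pays player $j$ a weighted average $\sum_Pp_Pv_P$, in which $p_I<1$ unless the strategy is $s_j$.}
\smallskip

To prove this, note that since $s_j$ is reversible, any strategy is $s_j$ followed by some map in $S_{TCP}$. Such a map has the form $\rho\mapsto\sum_kA_k\rho A_k^\dagger$ with $\sum_kA_k^\dagger A_k=I$ \cite{Kraus}. Expand $A_k=\sum_Pc_{kP}P$ and set $p_P=\sum_k|c_{kP}|^2$. By hypothesis, $W_jQ_j\ket\psi$ is orthogonal to $P_j\ket\psi$ whenever $Q\neq P$, so the payoff is
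\[
\sum_{k,P,Q}c_{kP}^*\,c_{kQ}\,\bra\psi P_jW_jQ_j\ket\psi=\sum_Pp_Pv_P .
\]
The weights sum to $\frac12\sum_k{\rm tr}\,A_k^\dagger A_k=1$. If $p_I=1$, then every $A_k$ is a multiple of $I$ and the extra map is the identity. This proves the rule.

We take the Minority Game first. The four subspaces will be the joint eigenspaces of the commuting operators $X^{\otimes4}$ and $Z^{\otimes4}$, which are the two checks of the four-qubit error-detecting code \cite{code}.

\begin{enumerate}
\item Since $\$_j(x)=\$_j(\bar x)$, the diagonal operator $\sum_x\$_j(x)\proj{x}$ commutes with $X^{\otimes4}$, hence with $J$, and so equals $W_j$. Thus $W_j$ commutes with both checks, and also with $Z_j$.

\item Both checks equal $-1$ on $\ket\psi$. Indeed, the four factors $e^{-i\pi Z/16}$ advance the relative phase in $\ket{0000}+i\ket{1111}$ by $\pi/2$. The result is proportional to $\ket{0000}-\ket{1111}$, on which $X^{\otimes4}=Y^{\otimes4}=-1$. Conjugation by the remaining factor $e^{i\pi X/4}$ fixes $X$ and turns $Y$ into $-Z$.

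\item The errors $I_j,X_j,Y_j,Z_j$ therefore give $(X^{\otimes4},Z^{\otimes4})$ the four different sign patterns $(-,-)$, $(-,+)$, $(+,+)$, $(+,-)$, and the rule applies. An outcome of even parity ($Z^{\otimes4}=+1$) has no winner, so $v_X=v_Y=0$. An outcome of odd parity has exactly one, so $v_I=\frac14$ by the symmetry among the players. Finally, $v_Z=v_I$ because $Z_j$ commutes with $W_j$.
\end{enumerate}

\noindent Every deviation thus pays $\frac14(p_I+p_Z)\le\frac14$. No larger equal share is possible, as there is never more than one winner. This proves (I).

\begin{figure}[t]
\centering\small
(a)\quad
\begin{tabular}{cc|cc}
$x$ & payoffs & $x$ & payoffs\\ \hline
000 & $(0,0,0)$   & 111 & $(2,2,2)$\\
100 & $(1,-9,-9)$ & 011 & $(1,9,9)$\\
010 & $(-9,1,-9)$ & 101 & $(9,1,9)$\\
001 & $(-9,-9,1)$ & 110 & $(9,9,1)$
\end{tabular}

\bigskip
(b)\quad
\begin{tabular}{ccccc}
$P$ & flips & outcomes & A receives & $v_P$\\ \hline
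$I$ & none & 011, 110 & $1,\ 9$  & $5$\\
$X$ & A    & 111, 010 & $2,\ -9$ & $-7/2$\\
$Y$ & B, C & 000, 101 & $0,\ 9$  & $9/2$\\
$Z$ & all  & 100, 001 & $1,\ -9$ & $-4$
\end{tabular}
\caption{(a) Payoffs to (A,\,B,\,C) in the Dilemma of Ref.~\cite{BH}, as also tabulated in Ref.~\cite{Johnson}. (b) The effect of player A's four Pauli errors on profile (II). No outcome appears twice.}
\label{fig}
\end{figure}

In the Dilemma, the outcome itself identifies the error. For any $N$, the operator $X_j$ commutes with $J$, while
\[
Z_jJ\ket{x}=\frac{(-1)^{x_j}}{\sqrt2}\bigl(\ket{x}-i\ket{\bar x}\bigr)=-i(-1)^{x_j}J\ket{\bar x}.
\]
So, up to phases, the Pauli operators permute the basis $J\ket{x}$ \cite{pauli}: {\em $X_j$ flips player $j$'s bit of the outcome, $Z_j$ flips all the bits, and $Y_j=iX_jZ_j$ flips all the bits but hers.} We can now read off (II).

\begin{enumerate}
\item By these flips, $\ket\psi=\frac{1}{\sqrt2}(X_B+Z_B)X_CJ\ket{000}$ is an equally weighted superposition of $J\ket{011}$ and $J\ket{110}$. The payoffs are $(5,9,5)$. Player B cannot gain, since 9 is the largest entry in the table.

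\item Player A's four errors carry the pair $\{011,110\}$ to the four disjoint pairs of Fig.~\ref{fig}(b). The corresponding vectors $J\ket{x}$ are orthonormal eigenvectors of $W_A$, so the four planes they span satisfy the hypothesis of the rule. Any deviation has $p_I<1$, and pays her
\[
5p_I-\tfrac72p_X+\tfrac92p_Y-4p_Z<5 .
\]

\item Exchanging A and C preserves the game and the equally weighted pair $\{011,110\}$. Step 2 used nothing else, so it holds for C as well.
\end{enumerate}

\noindent This proves (II), and completes the proof of the main result.

For completeness, we check the comparisons that give these equilibria their interest \cite{BH}. If four classical Minority players independently choose 1 with a common probability $q$, each earns $t(1-2t)\le\frac18$, where $t=q(1-q)$. In the classical Dilemma, choosing 1 is strictly dominant ($1>0$, $9>-9$, $2>1$), so rational players end at $(2,2,2)$ whatever they say to one another beforehand.

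The advantage of both profiles is also lost under decoherence. Replace $J$ and $J^\dagger$ by flips of all the qubits, both controlled by the same random bit. Whatever the value of that bit, a unitary $u$ then flips its player's outcome with probability $|\bra1u\ket0|^2=|\bra0u\ket1|^2$, independently of the others. Profile (I) now pays $\frac18$. Profile (II) pays $(-4,0,5)$ and is no longer an equilibrium, since A gains by flipping.

With only two players, the obstruction is the counter-strategy argument of Ref.~\cite{comment}. For a unitary $u$ we have $(I\otimes u)J\ket{00}=(u'\otimes I)J\ket{00}$, where $u'=Du^TD^\dagger$ and $D={\rm diag}(1,i)$. By playing $Pu'^\dagger$ with a suitable Pauli matrix $P$, the first player can force any of the four outcomes, and the second player has the same power. A two-player coherent equilibrium must therefore give both players their top payoffs, which is impossible unless some outcome is best for both.

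In summary, one orthogonality argument replaces the expansion of the four-qubit state, the appeal to no-signalling, and the maximization over Kraus operators. It also supplies a mechanism for the `contract' that Benjamin and Hayden saw in their equilibria. For each player with something to gain, the referee could measure which Pauli error she had made without changing her expected payoff, and none of the four errors is profitable.

\begin{thebibliography}{99}\small
\bibitem{qec} The reduction of arbitrary errors to Pauli errors, on which our lottery rule is modelled, goes back to P. W. Shor, Phys. Rev. A {\bf 52}, R2493 (1995), and A. M. Steane, Phys. Rev. Lett. {\bf 77}, 793 (1996). See also E. Knill and R. Laflamme, Phys. Rev. A {\bf 55}, 900 (1997), and, for commuting Pauli checks, D. Gottesman, Phys. Rev. A {\bf 54}, 1862 (1996). No theorem from these papers is needed here.

\bibitem{BH} S. C. Benjamin and P. M. Hayden, Phys. Rev. A {\bf 64}, 030301(R) (2001); quant-ph/0007038.

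\bibitem{EWL} J. Eisert, M. Wilkens and M. Lewenstein, Phys. Rev. Lett. {\bf 83}, 3077 (1999).

\bibitem{sign} With the standard convention $Y=iXZ$, we have $\sqrt2\,a=\cos\frac{\pi}{16}\,(I+iX)-\sin\frac{\pi}{16}\,(iY+iZ)$. This is the Benjamin--Hayden strategy as quoted in Eq.~(12) of Ref.~\cite{FH}, and it produces the odd-parity state described in Ref.~\cite{BH}. The arXiv text of Ref.~\cite{BH} has the opposite sign of $Y$. Under the standard convention that sign must be corrected: it reverses the order of the two exponentials, and the payoff is then only $\frac18$.

\bibitem{Chen} Q. Chen, Y. Wang, J.-T. Liu and K.-L. Wang, Phys. Lett. A {\bf 327}, 98 (2004).

\bibitem{FH} A. P. Flitney and L. C. L. Hollenberg, {\em Multiplayer quantum Minority game with decoherence}, quant-ph/0510108. On parity, see also A. P. Flitney and A. D. Greentree, quant-ph/0608096.

\bibitem{LJ} C. F. Lee and N. F. Johnson, {\em Quantum game theory}, quant-ph/0207012.

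\bibitem{Kraus} K. Kraus, {\em States, Effects, and Operations}, Lecture Notes in Physics {\bf 190} (Springer, 1983).

\bibitem{code} L. Vaidman, L. Goldenberg and S. Wiesner, Phys. Rev. A {\bf 54}, R1745 (1996); M. Grassl, T. Beth and T. Pellizzari, Phys. Rev. A {\bf 56}, 33 (1997).

\bibitem{Johnson} N. F. Johnson, Phys. Rev. A {\bf 63}, 020302(R) (2001); quant-ph/0009050.

\bibitem{pauli} For $N=2$ this is the mechanism of dense coding: C. H. Bennett and S. J. Wiesner, Phys. Rev. Lett. {\bf 69}, 2881 (1992). For related algebraic descriptions of unitary strategies, see S. E. Landsburg, {\em Nash equilibria in quantum games}, Rochester Working Paper 524 (2006), and, for three players, A. Ahmed, S. Bleiler and F. S. Khan, arXiv:0808.1391.

\bibitem{comment} S. C. Benjamin and P. M. Hayden, Phys. Rev. Lett. {\bf 87}, 069801 (2001); quant-ph/0003036.
\end{thebibliography}
\end{document}
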